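# Field-Size Limits on the Coverage Depth of Linear Codes in Distributed DNA Data Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed DNA storage, the columns of a rank-$k$ generator matrix over $\mathbb F_q$ are split among $M$ containers, and every round returns one random column from each container. Recovery takes at least $r=\lceil k/M\rceil$ rounds, and the general lower bound of Kong, Elishco, Wang, and Duman exceeds $r$ by only $O(q^{-k})$. We determine how far this bound can be raised when $M<k$, reads are noiseless, and the code length is unrestricted. Over all linear codes and partitions, the least expected number of rounds beyond $r$ lies between $(1-1/q)^3\Delta$ and $\Delta$, where $\Delta$ is an explicit series of order $q^{k-Mr-1}$. For every $\varepsilon>0$ it is at least $(1-\varepsilon)\Delta$, apart from a number of values of $M$ bounded in terms of $\varepsilon$ alone. Every partition of the simplex code into parts of nearly equal size attains $(1+o(1))\Delta$ as $k-M\to\infty$. We also prove that, for every $q$ and all $1<M<k$, every layout of a linear code needs strictly more reads in expectation than the simplex code of the same dimension in one container. This decides the remaining cases of whether an intermediate number of containers can save reads for simplex codes.

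## I. Introduction

A DNA storage system keeps coded strands in an unordered pool and retrieves them by random sampling. For a linear code, a read reveals one column of the generator matrix, and decoding succeeds once the revealed columns span the message space. The expected number of reads needed is the subject of the coverage depth problem of Bar-Lev *et al.* [1].

Kong, Elishco, Wang, and Duman [2] recently introduced a version with $M$ containers that are sequenced in parallel. With $M=k$, every linear code has a partition that is decoded from exactly $k$ reads. With $M=1$, the simplex code needs fewer than $k+1.61$ reads on average. This paper concerns the range in between.

### A. Related Work

MDS codes are optimal for their length whenever they exist, both in one container [1] and for every fixed partition [2]. For small fields, Bertuzzo, Ravagnani, and Yaakobi [3] conjectured that the simplex code is optimal in one container. This was proved in [2] and independently by Gross *et al.* [4]. The different problem of repairing a lost container is studied in [5].

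Three results of [2] are the closest to ours.

- Every layout needs at least $\lceil k/M\rceil$ rounds, plus a term of size $O(q^{-k})$ in expectation [2, Thm. II.8].
- Splitting the simplex code among $1<M<k$ containers saves no reads, except possibly when $M\mid k$, or when $q=2$ and $M\mid k+1$ [2, Thm. IV.8]. Of these cases, $k=3$ and $(q,k,M)=(2,5,2),(3,4,2)$ are settled there.
- For fixed $q$ and $M$, the average cost of a random balanced partition of the simplex code is found up to $o(1)$ [2, Thm. IV.12]. No matching lower bound is given.

For vectors that all have the *same* law, the probability of forming a basis is maximized by uniform nonzero vectors. This is due to Alon [6] for $q=2$, and to van der Pol, Walsh, and Wigal [7] and Ellis, Ivan, and Leader [8] in general. Kovačević [9, Thm. 5.1] extended it to the whole rank distribution, using the Lorentzian polynomials of Brändén and Huh [10].

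### B. The Best Layout over a Given Field

We ask for the smallest expected recovery time when $q$, $k$, and $M$ are given and everything else may be chosen. This is the second open problem of [2], with the length and the container sizes left free.

Reads from different containers have different laws, so uniform vectors need not be extremal. For $M=k$ they are far from it. We show that sampling each container at least twice removes most of this advantage.

One can apply [9] to a single container after conditioning on the others, and this is asymptotically sharp for fixed $M$. It gives nothing, however, once $Mr-k\ge r-1$. Our bounds combine the reads of many containers.

### C. Main Contributions

- We bound the probability that $t$ reads from each of $M$ arbitrary laws span $\mathbb F_q^k$ (Theorem II.2). The bound contains the basis inequality of [6]–[8] as the case $M=1$, $t=k$.
- For all $q$ and $M<k$, we determine the optimal expected number of rounds beyond $\lceil k/M\rceil$ within a factor $(1-1/q)^3$. For all but boundedly many $M$, we determine it within a factor $1-\varepsilon$ (Theorem III.1 and Corollary III.2).
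- For $1<M<k$, we prove that no layout of any $k$-dimensional linear code over $\mathbb F_q$ matches the read cost of the single-container simplex code (Theorem IV.1).
- We show that all partitions of the simplex code whose part sizes differ by at most one have the same asymptotic performance as $k-M\to\infty$ (Theorem IV.2). For fixed $q$ and $M$, the value in [2, Thm. IV.12] is therefore optimal up to $o(1)$ among all linear layouts.

### D. Organization

Section II sets up the model and proves the general inequalities. Section III treats the optimum over all linear codes, and Section IV treats simplex codes. Section V lists open questions. The Appendix handles eight small parameter sets.

## II. Problem Setting and General Results

### A. Model and Notation

A *layout* consists of a rank-$k$ matrix over $\mathbb F_q$ without zero columns and a partition of its columns into $M$ nonempty containers. Let $\mu_i$ be the law of a uniformly chosen column of container $i$. Each round draws one vector from each $\mu_i$, and all draws are independent. Let $\tau$ be the first round after which the reads span $\mathbb F_q^k$. For a round $t$ and a subspace $U$, put
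$$F_t=\Pr(\tau>t),\qquad \rho_U=\prod_{i=1}^M\mu_i(U).$$

Unless stated otherwise, $1\le M<k$. We write
$$r=\lceil k/M\rceil\ge2,\qquad s=Mr-k\in\{0,\dots,M-1\}.$$
Since $F_t=1$ for $t<r$, the *excess* of the layout is
$$\mathrm{Ex}\triangleq\mathbb E[\tau]-r=\sum_{t\ge r}F_t .$$
The expected total number of reads is $k+s+M\,\mathrm{Ex}$. Let $\mathrm{Ex}^*_q(k,M)$ be the infimum of the excess over layouts of all lengths.

We write $[m]_q=(q^m-1)/(q-1)$, and $\binom mj_q$ for the Gaussian binomial coefficient. For $N\ge m$, the probability that $N$ independent uniform vectors span $\mathbb F_q^m$ is
$$\prod_{j=N-m+1}^{N}(1-q^{-j}).\tag{1}$$
Our benchmark is the limiting excess of uniform vectors,
$$\Delta\triangleq\sum_{i\ge0}f(s+iM),\qquad\text{where}\quad f(\sigma)\triangleq1-\prod_{j>\sigma}(1-q^{-j}).$$
From $q^{-\sigma-1}\le f(\sigma)\le q^{-\sigma}/(q-1)$ we get
$$q^{-s-1}\le\Delta\le\frac{A}{1-q^{-M}},\qquad\text{where}\quad A\triangleq\frac{q^{-s}}{q-1}.\tag{2}$$

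### B. Replacing Reads by Uniform Vectors

Let $J$ be a finite set of nonnegative integer vectors with a common coordinate sum. It is *M-convex* if, for all $\alpha,\beta\in J$ and every index $w$ with $\alpha_w>\beta_w$, some $w'$ with $\alpha_{w'}<\beta_{w'}$ satisfies $\alpha-\mathbf e_w+\mathbf e_{w'}\in J$. We need three facts from [10].

1. If $J$ is nonempty and M-convex, then $\sum_{\alpha\in J}x^\alpha/\alpha!$ is Lorentzian [10, Thm. 3.10].
2. Linear substitutions with nonnegative coefficients preserve the Lorentzian property [10, Thm. 2.10].
3. If $\sum_a\binom Na v_ay^az^{N-a}$ is Lorentzian, then $(v_a)$ is log-concave and has no internal zeros [10, Ex. 2.26].

The polynomial in the next proof was also shown to be Lorentzian in [9].

**Lemma II.1.** *Let $\mu$ be a law on a finite-dimensional space $W$ over $\mathbb F_q$, and let $N\ge1$. Let $v_a$ be the probability that $a$ samples from $\mu$ and $N-a$ uniform vectors, all independent, span $W$. Then $(1-q^{-N})v_a\le v_{a-1}$ for $1\le a\le N$.*

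*Proof.* The claim is trivial unless $1\le\dim W\le N$. In that case $v_0>0$. Let $J$ be the set of $\alpha\in\mathbb Z_{\ge0}^W$ with sum $N$ whose support spans $W$.

To see that $J$ is M-convex, take $\alpha,\beta\in J$ with $\alpha_w>\beta_w$. If the support of $\alpha-\mathbf e_w$ still spans $W$, any $w'$ with $\alpha_{w'}<\beta_{w'}$ works. Otherwise this support spans a hyperplane $H$, which forces $\alpha_w=1$ and $\beta_w=0$. Choose $w'\notin H$ in the support of $\beta$. Then $w'\ne w$, so $\alpha_{w'}=0$, and $\alpha-\mathbf e_w+\mathbf e_{w'}\in J$.

Substituting $x_w=y\mu(w)+z/|W|$ in $N!\sum_{\alpha\in J}x^\alpha/\alpha!$ gives $\sum_a\binom Na v_ay^az^{N-a}$. By the three facts, $v_a\le(v_1/v_0)v_{a-1}$.

It remains to bound $v_1$. If the single sample from $\mu$ is nonzero, then by (1) the $N-1$ uniform vectors complete it to a spanning set with probability $v_0/(1-q^{-N})$. A zero sample does no better. Hence $v_1/v_0\le1/(1-q^{-N})$. ∎

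We now exchange the reads one at a time, as in Lindeberg's method. The order is chosen so that $N$ grows quickly.

**Theorem II.2.** *Let $1\le M\le k$, let $t\ge1$, and suppose that $\sigma=Mt-k\ge0$. Every layout satisfies*
$$\Pr(\tau\le t)\,\prod_{j=t}^{Mt}(1-q^{-j})\prod_{i=1}^{t-1}\bigl(1-q^{-t-i(M-1)}\bigr)\le\prod_{j=\sigma+1}^{Mt}(1-q^{-j}).\tag{3}$$

*Proof.* Make $t$ passes, numbered $i=0,\dots,t-1$. In each pass, visit the containers in order and replace one remaining read of each by an independent uniform vector of $\mathbb F_q^k$.

When container $d+1$ is visited in pass $i$, it has $t-i$ reads left, and $iM+d$ uniform vectors are present. Condition on the remaining reads of all other containers, and pass to the quotient by their span. Uniform vectors stay uniform in the quotient, so Lemma II.1 applies with
$$N=t+i(M-1)+d.$$
Averaging over the conditioning shows that this step multiplies the spanning probability by at least $1-q^{-N}$.

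In pass $i$, the value of $N$ runs from $t+i(M-1)$ to $t+(i+1)(M-1)$. The factors from all steps therefore multiply to the two products on the left of (3). At the end there are $Mt$ uniform vectors, and (1) gives the right side. ∎

For $\sigma<t$, inequality (3) reads
$$F_t\ge B(\sigma,t,M)\triangleq1-\frac{\prod_{j=\sigma+1}^{t-1}(1-q^{-j})}{\prod_{i=1}^{t-1}\bigl(1-q^{-t-i(M-1)}\bigr)}.\tag{4}$$
For fixed $\sigma$, the function $B$ is clearly nondecreasing in $M$. It is also nondecreasing in $t$. Indeed, passing to $t+1$ multiplies the numerator by $1-q^{-t}$ and the denominator by at least that much.

**Remark II.3.** Equality holds in (3) for the simplex code when $M=1$ and $t=k$. It also holds for the staircase layouts of [2] when $M=k$ and $t=1$, where a basis appears with probability one. By contrast, $B(0,2,M)=[M]_q/[M+1]_q$. So two samples from each of $M$ arbitrary laws form a basis of $\mathbb F_q^{2M}$ with probability at most $1-1/q+O(q^{-M})$.

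### C. Lower Bounds from a Random Hyperplane

Theorem II.2 says nothing when $\sigma\ge t-1$. For that range, we choose a hyperplane through the early reads and show that later reads have a fair chance of staying in it. The use of Jensen's inequality below is in the spirit of the logarithmic method of Li and Szegedy [11].

**Lemma II.4.** *Let $X_1,\dots,X_N\in\mathbb F_q^k$ be independent, with laws $\nu_1,\dots,\nu_N$, where $N\le k-e$ and $e\ge1$. Choose $H$ uniformly among the hyperplanes containing all $X_j$. For every $T\subseteq\{1,\dots,N\}$,*
$$\mathbb E\Bigl[\prod_{j\in T}\nu_j(H)^{-1}\Bigr]\le\frac{[|T|+e]_q}{[e]_q}\le\frac{q^{|T|}}{1-q^{-e}}.$$

*Proof.* Each $\nu_j(H)$ is positive almost surely, since $X_j\in H$. Condition on the vectors outside $T$, and let their span $R$ have codimension $c$. The span of all $N$ vectors has codimension at least $d=\max\{e,c-|T|\}$. Thus a fixed hyperplane $H_0\supseteq R$ is chosen with probability at most $\prod_{j\in T}\nu_j(H_0)/[d]_q$.

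There are $[c]_q$ such hyperplanes, so the conditional expectation is at most
$$\frac{[c]_q}{[d]_q}\le\frac{[d+|T|]_q}{[d]_q}=q^{|T|}+\frac{[|T|]_q}{[d]_q}\le\frac{[e+|T|]_q}{[e]_q}.\qquad∎$$

**Proposition II.5.** *Every layout with $M<k$ satisfies*
$$F_r\ge\frac1{[s+2]_q}.\tag{5}$$
*If $e$ is an integer with $1\le e\le k-M$ and $s+e\le2M$, then also*
$$F_r\bigl(1+q^{2e}F_r^{1/q}\bigr)\ge(1-q^{-e})^3A.\tag{6}$$

*Proof.* List the reads of the first $r$ rounds in order. Call the first $k-e$ reads *early* and the other $s+e$ reads *late*. Since $k-e\ge M$, the whole first round is early. Let $U$ be the span of the early reads, and let $\lambda(W)$ be the probability that all late reads lie in a given subspace $W$.

Choose $L\supseteq U$ of codimension $e$ uniformly, and then choose a hyperplane $H\supseteq L$ uniformly. By symmetry, $H$ is uniform among the hyperplanes containing $U$.

For (5), take $e=1$. The $s+1\le M$ late reads come from distinct containers. Apply Lemma II.4 to the early reads, with $T$ the first-round reads of those containers. This gives $\mathbb E[1/\lambda(H)]\le[s+2]_q$. Hence $F_r\ge\mathbb E[\lambda(H)]\ge1/[s+2]_q$.

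For (6), note that the late reads occupy at most two rounds. Apply Lemma II.4 in the same way to each of these rounds. Jensen's inequality then gives
$$\mathbb E[\ln\lambda(H)]\ge\ln\bigl(q^{-s-e}(1-q^{-e})^2\bigr).$$
Let $S$ be the sum of $\lambda$ over the $[e]_q$ hyperplanes containing $L$. By concavity of the logarithm,
$$\mathbb E[\ln S]\ge\ln[e]_q+\mathbb E[\ln\lambda(H)]\ge\ln\bigl((1-q^{-e})^3A\bigr).\tag{7}$$

Next let $P$ be the probability, given $L$, that $L$ and the late reads fail to span $\mathbb F_q^k$. Then $\mathbb E[P]\le F_r$, and $\lambda(H')\le P$ for every hyperplane $H'\supseteq L$. A subspace of codimension $d\ge1$ lies in $[d]_q\le1+q\binom d2_q$ hyperplanes. Applying this to the span of $L$ and the late reads gives
$$S\le P+q\sum_{W\supseteq L,\ \operatorname{codim}W=2}\lambda(W).\tag{8}$$

To bound the last sum, we use a multiplicative form of the Plotkin averaging argument. Fix $W$, and let $H_0,\dots,H_q$ be the hyperplanes containing it. For any law $\mu$, put $x=\mu(W)$ and $y_j=\mu(H_j)-x$. The $y_j$ are nonnegative and sum to $1-x$, so
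$$\prod_{j=0}^q\mu(H_j)\ge x^{q+1}+x^q\sum_jy_j=\mu(W)^q.$$
Multiplying over the late reads gives $\lambda(W)^q\le\prod_j\lambda(H_j)\le P^{q+1}$.

Since $q\binom e2_q\le q^{2e}$, inequality (8) yields $S\le P(1+q^{2e}P^{1/q})$. The function $p\mapsto\ln p+\ln(1+q^{2e}p^{1/q})$ is increasing and concave. Jensen's inequality and (7) now give (6). ∎

## III. Optimal Distributed Coverage Depth of Linear Codes

**Theorem III.1.** *For every prime power $q$ and all $1\le M<k$,*
$$(1-1/q)^3\,\Delta\le\mathrm{Ex}^*_q(k,M)\le\Delta.\tag{9}$$
*If an integer $e\ge1$ satisfies $k-M\ge e$ and $\max\{r,s\}\ge4qe$, then*
$$\mathrm{Ex}^*_q(k,M)\ge(1-10q^{-e})\,\Delta.\tag{10}$$

*Proof.* For the upper bound, let container $i$ consist of all vectors $(\mathbf e_i,\mathbf w)\in\mathbb F_q^M\times\mathbb F_q^{k-M}$. Subtract the first read of each container from its later reads. After $t\ge r$ rounds, this leaves $M(t-1)$ independent uniform vectors of $\{0\}\times\mathbb F_q^{k-M}$. Recovery is complete exactly when they span that space. With $\sigma=Mt-k$, formula (1) gives
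$$F_t=1-\prod_{j=\sigma+1}^{\sigma+k-M}(1-q^{-j})\le f(\sigma).\tag{11}$$
Summing over $t\ge r$ gives $\mathrm{Ex}\le\Delta$.

Now fix an arbitrary layout. By (5) and (2),
$$\mathrm{Ex}\ge F_r\ge(q-1)q^{-s-2}=(1-1/q)^2A\ge(1-1/q)^3\Delta.$$
This proves (9). For (10) we distinguish two cases.

*Case 1: $s\ge3qe$.* Here $e\le s<M$, so (6) applies. If $F_r<A$, then $q^{2e}F_r^{1/q}\le q^{2e-s/q}\le q^{-e}$, and (6) gives $F_r\ge(1-q^{-e})^4A$. The same bound is trivial if $F_r\ge A$. By (2),
$$\mathrm{Ex}\ge(1-q^{-e})^5\Delta\ge(1-5q^{-e})\Delta.$$

*Case 2: $s<3qe$.* Here $r\ge4qe$. For $t\ge r$, multiply (3) by $\prod_{j>Mt}(1-q^{-j})$. This gives $(1-F_t)D_t\le1-f(Mt-k)$, where
$$D_t=\prod_{j\ge t}(1-q^{-j})\prod_{i=1}^{t-1}\bigl(1-q^{-t-i(M-1)}\bigr)\ge1-(t+1)q^{-t}.$$
Thus $F_t\ge f(Mt-k)-(t+1)q^{-t}$, and summation gives
$$\mathrm{Ex}\ge\Delta-(2r+4)q^{-r}.$$
The last term decreases with $r$, and $\Delta\ge q^{-3qe}$ by (2). With $x=(q-1)e\ge1$, the relative error is therefore at most
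$$(8qe+4)q^{-qe}\le(16x+4)2^{-x}q^{-e}\le10q^{-e}.\qquad∎$$

**Corollary III.2.** *For every $\varepsilon\in(0,1)$ there is a constant $C(\varepsilon)$ such that, for every $q$ and $k$, all but at most $C(\varepsilon)$ values of $M<k$ satisfy*
$$(1-\varepsilon)\Delta\le\mathrm{Ex}^*_q(k,M)\le\Delta.$$
*Moreover, $\mathrm{Ex}^*_q(k,M)/\Delta\to1$ as $k/M\to\infty$, uniformly in $q$.*

*Proof.* If $q\ge3/\varepsilon$, then (9) suffices for every $M$. Otherwise apply (10) with $e=\lceil\log_2(10/\varepsilon)\rceil$. Fewer than $e$ values of $M$ have $k-M<e$. Since $M=(k+s)/r$, at most $(4qe)^2\le(12e/\varepsilon)^2$ values have $\max\{r,s\}<4qe$. Finally, $k-M\ge r-1$, so neither kind of exception occurs once $r$ is large in terms of $\varepsilon$. ∎

**Remark III.3.** The additive term in [2, Thm. II.8] is at most $2q^{-k-s}$, while the true order is $q^{-s-1}$. The difference matters most when $M\mid k$. In that case (4) shows that every layout needs at least
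$$k+M\,\frac{[M]_q}{[M+1]_q}$$
reads on average. For example, a binary linear code in $k/2$ containers needs $(5/4-o(1))k$ reads, however long it is. The earlier bound gives $k+o(1)$.

**Remark III.4.** Some exceptional values of $M$ are unavoidable. For $M=k-1$, the layout in (11) has excess $q^{-M}/(1-q^{-M})$. Its ratio to $\Delta$ tends to $1-1/q$ as $k\to\infty$.

## IV. Distributed Coverage Depth of Simplex Codes

The simplex code has one column for each of the $[k]_q$ points of $\mathrm{PG}(k-1,q)$. By [3, Thm. 3.1], its expected read cost in one container is $k+C_q^{(k)}$, where
$$C_q^{(k)}=\sum_{j=1}^k\frac{1-q^{j-k}}{q^j-1}<\delta_q\triangleq\sum_{j\ge1}\frac1{q^j-1}.$$
We use $\delta_2<1.607$. We also use $\delta_q\le q/(q-1)^2$, which follows from $q^j-1\ge(q-1)q^{j-1}$.

### A. No Saving for $1<M<k$

**Theorem IV.1.** *For every prime power $q$ and all $1<M<k$, every $M$-container layout of a $k$-dimensional linear code over $\mathbb F_q$ satisfies*
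$$M\,\mathbb E[\tau]>k+C_q^{(k)}.$$
*In particular, every partition of the simplex code into $1<M<k$ containers strictly increases its expected number of reads.*

*Proof.* We must show that $s+M\,\mathrm{Ex}>C_q^{(k)}$. As observed in [2], the term $s$ alone suffices if $s\ge2$, or if $s=1$ and $q\ge3$.

Suppose that $s=0$ and $q\ge4$. By (4) and the monotonicity of $B$,
$$M\,\mathrm{Ex}\ge2B(0,2,2)=\frac{2(q+1)}{q^2+q+1}>\frac q{(q-1)^2}.$$
The last inequality is equivalent to $q^3-3q^2-3q+2>0$, which holds for $q\ge4$.

For $q\in\{2,3\}$, the following table covers all but finitely many cases. Each row bounds $F_r$ by (4), with two exceptions. The fifth row also bounds $F_{r+1}$ by (4), and the sixth row uses (5).

| $q$ | $s$ | Range | Lower bound on $s+M\,\mathrm{Ex}$ |
|---|---|---|---|
| 3 | 0 | $M\ge3$ | $3B(0,2,2)=12/13$ |
| 3 | 0 | $M=2$, $r\ge3$ | $2B(0,3,2)>0.79$ |
| 2 | 0 | $M\ge4$ | $4B(0,2,2)=12/7$ |
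| 2 | 0 | $M=3$, $r\ge3$ | $3B(0,3,2)>1.76$ |
| 2 | 0 | $M=2$, $r\ge4$ | $2B(0,4,2)+2B(2,5,2)>1.616$ |
| 2 | 1 | $M\ge5$ | $1+5/7$ |
| 2 | 1 | $M\in\{3,4\}$, $r\ge3$ | $1+3B(1,3,3)>1.65$ |
| 2 | 1 | $M=2$, $r\ge4$ | $1+2B(1,4,2)>1.612$ |

Every entry exceeds $\delta_q$, because $\delta_3\le3/4$ and $\delta_2<1.607$. The remaining triples $(q,k,M)$ are
$$(3,4,2),\ (2,3,2),\ (2,4,2),\ (2,5,2),\ (2,5,3),\ (2,6,2),\ (2,6,3),\ (2,7,4).$$
They are treated in the Appendix. ∎

The savings for MDS codes in [2] are consistent with this theorem. They compare two layouts of one short code, whereas Theorem IV.1 compares with the best single-container code of any length.

### B. Partitions into Nearly Equal Parts

Call a partition *equitable* if its part sizes differ by at most one. Such partitions exist without any divisibility condition.

**Theorem IV.2.** *For $1\le M<k$, every equitable $M$-partition of the $q$-ary simplex code of dimension $k$ satisfies*
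$$|\mathrm{Ex}-\Delta|\le45\,r\,q^{M-k}\,\Delta.$$
*In particular, $\mathrm{Ex}=(1+o(1))\Delta$ as $k-M\to\infty$.*

*Proof.* Fix $t\ge r$ and put $\sigma=Mt-k$. Möbius inversion on the subspace lattice [2, Lemma II.2 and Thm. II.3] gives
$$F_t=\sum_{d=1}^k(-1)^{d-1}q^{\binom d2}Z_d,\qquad Z_d=\sum_{\operatorname{codim}U=d}\rho_U^t.$$
The same formula, with $\widehat Z_d=\binom kd_qq^{-dMt}$ in place of $Z_d$, gives the probability $\widehat F_t$ that $Mt$ uniform vectors fail to span. We claim that
$$\bigl(1-t[d]_qq^{M-k}\bigr)\widehat Z_d\le Z_d\le\widehat Z_d.\tag{12}$$

For the upper bound, let $n=[k]_q$ and $\bar n=n/M$. The part sizes are at least $\bar n/2$, and their variance is at most $1/4$. We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $M^2\le4n$. Hence the geometric mean of the part sizes is at least
$$\bar n\exp\bigl(-1/(4\bar n^2)\bigr)\ge\bar n(1-1/n)=(n-1)/M.$$
A subspace $U$ of codimension $d$ contains $[k-d]_q\le q^{-d}(n-1)$ columns. The AM–GM inequality now gives $\rho_U\le q^{-dM}$, so $Z_d\le\widehat Z_d$.

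The lower bound in (12) is trivial for $d>k-M$, since its left side is then nonpositive. Let $d\le k-M$. The reads of one round lie in at least $\binom{k-M}d_q$ subspaces of codimension $d$. The mean of $\rho_U$ over all subspaces of that codimension is therefore at least
$$\frac{\binom{k-M}d_q}{\binom kd_q}=\prod_{i=0}^{d-1}\frac{q^{k-M}-q^i}{q^k-q^i}\ge q^{-dM}\prod_{i=0}^{d-1}(1-q^{i+M-k}).$$
Convexity of $x\mapsto x^t$ and the inequality $\prod(1-x_i)\ge1-\sum x_i$ complete the proof of (12).

Using $\binom kd_q\le4q^{d(k-d)}$ and $[d]_q\le2q^{d-1}$, we obtain
$$|F_t-\widehat F_t|\le8tq^{M-k}\sum_{d\ge1}q^{-\binom d2-1-d\sigma}\le14\,t\,q^{M-k}q^{-\sigma-1}.$$
By (1), also $|\widehat F_t-f(\sigma)|\le\sum_{j>Mt}q^{-j}\le q^{M-k}q^{-\sigma-1}$. Summing over $t=r+i$ gives
$$|\mathrm{Ex}-\Delta|\le15\,q^{M-k}q^{-s-1}\sum_{i\ge0}(r+i)2^{-i}\le45\,r\,q^{M-k}\Delta,$$
where we used (2) and $r\ge2$. The last assertion follows from $r\le k-M+1$. ∎

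**Corollary IV.3.** *Fix $q$ and $M$, and let $k\to\infty$. The infimum of the expected total number of reads over all linear layouts is $M(r+\Delta)+o(1)$. Every equitable partition of the simplex code attains it up to $o(1)$.*

*Proof.* Combine Corollary III.2 and Theorem IV.2, noting that $\Delta\le2$. ∎

Averaging over balanced partitions shows that the value computed in [2, Thm. IV.12] equals this infimum up to $o(1)$. No other linear code or partition improves on it by a positive constant.

## V. Conclusion and Open Problems

For $M<k$, the optimal excess of a linear layout is always within a constant factor of the benchmark $\Delta$ given by uniform vectors. For all but boundedly many $M$, it is within a factor $1-\varepsilon$. If the length is unrestricted, the total read cost over $1\le M<k$ is minimized only at $M=1$. Our lower bounds use only that the reads are independent and that each container has a fixed law, so they also cover unequal strand abundances.

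Two questions remain.

1. *The exceptional values of $M$.* We have not determined the limiting constant when $q$, $r$, and $s$ stay bounded, or when $q$ and $k-M$ do. The first case is $q=2$ and $k=2M$. There the optimal excess lies between $1/2-o(1)$ and $f(0)+o(1)$, where $f(0)=0.711\ldots$ Is the upper value correct?

2. *Prescribed length.* Our matching layouts are exponentially long. Codes of a given length also lose reads to repeated strands, and the joint effect of length and field size on the optimum is open.

## Appendix: The Small Cases of Theorem IV.1

**Lemma A.1.** *Every layout with $M<k$ satisfies*
$$\mathrm{Ex}\ge\frac{F_r}{1-(F_r/[k]_q)^{1/r}}.$$

*Proof.* When $\tau>r$, select a hyperplane containing the reads of the first $r$ rounds by any fixed rule. Let $w_H$ be the probability that $H$ is selected. Then $\sum_Hw_H=F_r$ and $w_H\le\rho_H^r$. By convexity, for $j\ge0$,
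$$F_{r+j}\ge\sum_Hw_H\rho_H^j\ge\sum_Hw_H^{1+j/r}\ge F_r\,(F_r/[k]_q)^{j/r}.$$
Now sum over $j$. ∎

The bound increases with $F_r$. Inserting (5) in the first three rows below and (4) in the others settles seven cases.

| $(q,k,M)$ | $(r,s)$ | $F_r\ge$ | $s+M\,\mathrm{Ex}>$ | $C_q^{(k)}<$ |
|---|---|---|---|---|
| $(2,3,2)$ | $(2,1)$ | $1/7$ | $1.28$ | $0.917$ |
| $(2,5,3)$ | $(2,1)$ | $1/7$ | $1.42$ | $1.370$ |
| $(2,7,4)$ | $(2,1)$ | $1/7$ | $1.57$ | $1.532$ |
| $(2,5,2)$ | $(3,1)$ | $27/155$ | $1.42$ | $1.370$ |
| $(2,6,2)$ | $(3,0)$ | $91/155$ | $1.48$ | $1.473$ |
| $(2,6,3)$ | $(2,0)$ | $7/15$ | $1.53$ | $1.473$ |
| $(3,4,2)$ | $(2,0)$ | $4/13$ | $0.67$ | $0.619$ |

*The case $(q,k,M)=(2,4,2)$.* Here $s=0$, and we need $2\,\mathrm{Ex}>C_2^{(4)}=67/56$.

Choose a two-dimensional subspace $L$ containing the first round, uniformly at random. Put $x=\rho_L$, and let $S\in(0,3)$ be the sum of $\rho_H$ over the three hyperplanes $H\supset L$. For a uniformly chosen one of these hyperplanes, Lemma II.4 with $e=|T|=2$ gives $\mathbb E[1/\rho_H]\le5$. The AM–HM inequality then gives $\mathbb E[1/S]\le5/3$.

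Given $L$, the probability that $L$ and $j$ further rounds fail to span is $\sum_{H\supset L}\rho_H^j-2x^j$. Summing over $j\ge1$ and using convexity, we get
$$\mathrm{Ex}\ge\mathbb E\Bigl[\frac{3S}{3-S}-\frac{2x}{1-x}\Bigr].$$
For $j=1$, failure is certain if either read lies in $L$. Hence
$$S-2x\ge\mu_1(L)+\mu_2(L)-x\ge2\sqrt x-x.$$
Equivalently, $\sqrt x\le y$, where $y\triangleq\sqrt{1+S}-1\in(0,1)$. Substituting $S=y^2+2y$ and $x\le y^2$ gives $\mathrm{Ex}\ge\mathbb E[h(y)]$, where
$$h(y)=-1+\frac5{4(1-y)}-\frac1{1+y}+\frac9{4(3+y)}.$$
On $[0,1)$ we have $h''>0$, and $h'(0)=2$. So $h$ is convex and increasing.

With $z=1/S$, we have $1/y=z+\sqrt{z^2+z}$, which is concave and increasing in $z$. Therefore
$$\mathbb E[y]\ge\frac1{\mathbb E[1/y]}\ge\sqrt{8/5}-1>0.2649.$$
Jensen's inequality gives $2\,\mathrm{Ex}\ge2h(0.2649)>1.198>67/56$. This completes the proof of Theorem IV.1. ∎
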